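# Collective chaos of SRB type enslaves almost every neuron of an infinite quadratic integrate-and-fire network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact firing-rate equations display macroscopic chaos, but they do not say what the individual neurons do in such a state. Here we answer this question for infinite, noise-free networks of quadratic integrate-and-fire neurons with Lorentzian currents and a smooth periodic stimulus, whenever the chaos is described by a hyperbolic Sinai–Ruelle–Bowen (SRB) measure. We prove that the neurons have strictly negative Lyapunov exponents for all but countably many values of the current. Almost every neuron therefore forgets its initial condition, and its voltage becomes a measurable function of the macroscopic state. The conditional Lorentzian densities collapse to points, and at almost every instant the limiting firing rate is a sum over countably many clusters. We also prove that such states exist, for weak heterogeneity and a positive-measure set of amplitudes of a sinusoidal stimulus. The results rest on a theorem about Schrödinger operators whose potential is a $C^\infty$ observable of a $C^\infty$ flow. If the unstable manifold of a hyperbolic periodic orbit is dense in the compact support of an ergodic measure, then either the potential is periodic or the Lyapunov exponent is positive at almost every energy. This is the conclusion of Kotani's theorem, for a class of deterministic signals to which that theorem does not apply.

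---

A theory of neuronal populations should relate the collective activity to the spikes that produce it. For networks of quadratic integrate-and-fire (QIF) neurons, Montbrió, Pazó and Roxin [1] established one direction of this relation. Using a Lorentzian ansatz equivalent to that of Ott and Antonsen [2], they derived two exact firing-rate equations (FREs). Later work has clarified how population averages approach this description [3]. The opposite direction is less well understood: given the macroscopic state, what is each neuron doing?

In a steady state, each firing neuron keeps an arbitrary phase, which the macroscopic variables cannot reveal. The question becomes interesting for collective chaos, which has been found numerically in many versions of the model [1,4–6]. In the chaotic state of Ref. [1], the raster plot sorted by intrinsic current shows volleys of neurons with similar currents, in clusters of irregular size (Fig. 3(f) there). The FREs do not explain this structure. Nor do they say whether it involves all the neurons or coexists with an asynchronous background.

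Neurons driven by a *random* signal tend to fire reliably [7,8]. For QIF neurons this is a question of spectral theory, because the QIF equation is the Riccati form of a Schrödinger equation [9]. Kotani's theorem [10] then gives contraction for almost every current, provided that the past of the input does not determine its future. Collective chaos violates this hypothesis: under sinusoidal forcing the firing rate is an analytic function of time. There is also a concrete obstruction to overcome. A soliton pulse $2k^2\,\mathrm{sech}^2kt$ only shifts the phase of a firing neuron, so an irregular sequence of bursts need not obviously synchronize anything.

Positivity of Schrödinger exponents for chaotic potentials is known mainly in discrete time and for uniformly hyperbolic or expanding dynamics. It holds for weak potentials [11] and for the doubling map [12]. The closest result is that of Avila, Damanik and Zhang [13], who treat Hölder potentials over subshifts of finite type with a fixed point and a measure with local product structure. For nonuniformly hyperbolic dynamics, Viana [14] proved positivity for generic matrix cocycles. This does not decide the matter for the particular cocycle generated by a network.

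Here we prove positivity at almost every energy for every nonperiodic $C^\infty$ observable of a $C^\infty$ flow, under a density condition on one unstable manifold. No smallness, genericity or uniform hyperbolicity is assumed. For hyperbolic SRB measures of periodically forced systems the condition is automatic, and the exceptional set is countable. We use this to describe the microscopic state of the infinite QIF network in any such chaotic state.

## I. MODEL DESCRIPTION

In the thermodynamic limit, a neuron with intrinsic current $\eta$ obeys

$$\dot V=V^2+\eta+q(t),\tag{1}$$

where $q$ is the input common to the population. A single neuron has no effect on $q$. The neuron spikes when $V$ reaches $+\infty$, and continues from $-\infty$. We measure distances between states with the phase $\theta$, defined by $V=\tan(\theta/2)$.

In the network of Ref. [1], $q=Jr+I$, where $r$ is the firing rate and $I$ is a stimulus. The currents have density $g(\eta)=(\Delta/\pi)/[(\eta-\bar\eta)^2+\Delta^2]$, with $\Delta>0$. A Lorentzian density of voltages remains Lorentzian under (1). If its center is $y(\eta,t)$ and its half-width is $x(\eta,t)$, then $y+ix$ solves (1), and $x/\pi$ is the firing rate of the neurons with current $\eta$. When the initial Lorentzian is independent of $\eta$, averaging over $g$ gives the FREs [1]

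$$\dot r=\Delta/\pi+2rv,\qquad \dot v=v^2+\bar\eta+Jr+I(t)-\pi^2r^2,\tag{2}$$

on the half-plane $r>0$. Equivalently, $U=v+i\pi r$ solves (1) with the complex current $z_0=\bar\eta+i\Delta$.

### A. Macroscopic states

We work in a more general setting. Let $\Phi^t$ be the flow of a $C^\infty$ vector field on a finite-dimensional manifold, and let $Q$ be a real $C^\infty$ function. The macroscopic state $X$ generates the input

$$q_X(t)=Q(\Phi^tX).$$

Let $\mu$ be an ergodic invariant probability measure with compact support $K$. For Eq. (2) with a smooth periodic stimulus, $X$ consists of $r$, $v$ and the phase of the stimulus, and $Q=Jr+I$.

Our dynamical hypothesis is the following.

**(U)** $K$ contains a hyperbolic periodic orbit $P$ such that $K\cap W^u(P)$ is dense in $K$.

Here $W^u$ denotes the unstable manifold. Condition (U) holds, for example, when $K$ is a nontrivial hyperbolic basic set.

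By a *forced system* we mean a $C^\infty$ time-periodic differential equation on an open subset of $\mathbb R^n$. We call $\mu$ an *SRB state* of a forced system if the corresponding measure $\mu_0$ of the stroboscopic map has a positive Lyapunov exponent, no zero exponent, and absolutely continuous conditional measures on unstable manifolds. This is the usual notion of observable chaos. For any set of full $\mu$-measure, the orbits that converge exponentially to orbits in that set fill a positive volume [15].

### B. Linear formulation

The substitution $V=-\dot\psi/\psi$ turns (1) into

$$H_q\psi\equiv-\ddot\psi-q\psi=\eta\psi.\tag{3}$$

Time plays the role of position, the current is the energy, and spikes are zeros of $\psi$. We write $\mathbf u=(\psi,\dot\psi)$ and allow complex currents $z$. Let $T_z(t,X)$ be the matrix taking $\mathbf u(0)$ to $\mathbf u(t)$ for the input $q_X$. Define

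$$\gamma(\eta)=\lim_{t\to\infty}\frac1t\int\ln\|T_\eta(t,X)\|\,d\mu\ \ge 0,\qquad \mathcal Z=\{\eta\in\mathbb R:\gamma(\eta)=0\}.$$

As we show below, the Lyapunov exponent of the neuron is $-2\gamma(\eta)$.

Let $q$ be bounded and continuous, and let $z$ lie in the upper half-plane $\mathbb C_+$. Equation (3) has solutions $\psi_\pm$, unique up to factors, that are square integrable at $\pm\infty$. Their voltages $M_\pm(z)=-\dot\psi_\pm(0)/\psi_\pm(0)$ are the *Weyl functions*. The input is *reflectionless* on a set $A\subset\mathbb R$ if

$$M_+(\eta+i0)=\overline{M_-(\eta+i0)}\quad\text{for almost every }\eta\in A.$$

We use four standard facts. Convergence of inputs means locally uniform convergence with a common bound.

**(F1)** [16] The functions $M_-$ and $-M_+$ are Herglotz functions, that is, holomorphic maps of $\mathbb C_+$ into itself. They depend continuously on $q$, together they determine $q$, and $M_\pm(-k^2)=\pm k+o(1)$ as $k\to\infty$. A solution of (1) with current $z$ that lies in $\mathbb C_+$ at time $-L$ is, at time $0$, within $o(1)$ of $M_-(z)$ as $L\to\infty$. This is uniform in its initial value and in inputs with a given bound. Moreover,

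$$\operatorname{Im}M_-(z)=\int\frac{\operatorname{Im}z}{|E-z|^2}\,d\rho(E),\tag{4}$$

where $\rho$ is the spectral measure of (3) on $t<0$ with $\psi(0)=0$. For $\rho$-almost every $E$, the solution with $\psi(0)=0$ is polynomially bounded as $t\to-\infty$.

**(F2)** [16] For $\mu$-almost every $X$, the spectrum of $H_{q_X}$ and the essential spectra of both half-line operators equal one fixed set, which contains $\mathcal Z$. Any given $\eta$ is almost surely not an eigenvalue of $H_{q_X}$.

**(F3)** [10,16] For $\mu$-almost every $X$, the input $q_X$ is reflectionless on $\mathcal Z$, and $M_\pm(\eta+i0)$ are real for almost every $\eta\notin\mathcal Z$.

**(F4)** [17] Being reflectionless on a set $A$ of positive measure is preserved by time shifts and by limits of inputs. It implies $\operatorname{Im}M_-(\eta+i0)>0$ almost everywhere on $A$.

By (F1), on any compact invariant set of the FREs,

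$$v+i\pi r=M_-(z_0;X).\tag{5}$$

## II. RESULTS

We state the results first. The central argument is given in Sec. II E, and the remaining proofs are in the Appendices.

### A. Lyapunov exponents of the individual neurons

**Theorem 1.** *In the $C^\infty$ setting of Sec. I A, the following hold.*

*(a) Assume (U), and let $\tau$ be the period of $P$. Then either $q_X$ is $\tau$-periodic for every $X\in K$, or $\gamma(\eta)>0$ for Lebesgue-almost every $\eta$.*

*(b) Every SRB state of a forced system satisfies (U). If the second alternative of (a) holds for it, every point of $\mathcal Z$ is isolated in $\mathcal Z$. In particular, $\mathcal Z$ is at most countable.*

**Corollary.** *Let $\Delta>0$, let $J$ and $\bar\eta$ be arbitrary, and let $I$ be smooth and periodic. In every SRB state of the FREs (2), $\gamma(\eta)>0$ for all but countably many $\eta$.*

*Proof.* If all the inputs were $\tau$-periodic, so would be $r$ and $v$, by (5). Since $\tau$ is a multiple of the forcing period, $\Phi^\tau$ would be the identity on $K$. This is impossible, because the support of an SRB state contains unstable manifolds. ∎

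The conclusion does not depend on how weak or how nearly periodic the chaos is. Exceptional currents can occur in part (a), as an example at the end of Appendix D shows.

### B. Collapse of the Lorentzian densities

The coherence of the neurons with current $\eta$ is measured by the modulus of $\alpha=(1-w)/(1+w)$, where $w=x+iy$ [1]. The value $|\alpha|=1$ means that they all have the same phase.

**Theorem 2.** *In the setting of Sec. I A, there is a measurable phase $\Theta(\eta,X)$ with the following properties, for every $\eta$ with $\gamma(\eta)>0$ and $\mu$-almost every $X$. The function $t\mapsto\Theta(\eta,\Phi^tX)$ is a trajectory of the neuron driven by $q_X$. If $\Phi^tX'$ converges exponentially to $\Phi^tX$, then under the input $q_{X'}$:*

*(i) For every initial phase except one, the distance from $\theta(t)$ to $\Theta(\eta,\Phi^tX)$ tends to zero exponentially.*

*(ii) The distance between two distinct nonexceptional trajectories is $e^{-2\gamma(\eta)t+o(t)}$.*

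*(iii) Every Lorentzian density with positive initial half-width satisfies*

$$1-|\alpha(\eta,t)|=e^{-2\gamma(\eta)t+o(t)}.$$

By the Corollary, in an SRB state of (2) this applies to all neurons outside a countable set of currents. They are in generalized synchrony [18] with the macroscopic variables.

Steady and periodic states behave differently. There Eq. (3) is Hill's equation, and its transfer matrices are bounded for each $\eta$ in an open stability band. Two neurons with such a current stay at a distance comparable to their initial distance. A positive fraction of the population thus remembers its initial phases forever.

### C. The firing rate as a sum over clusters

The conditional densities collapse, yet the total density of voltages is a Lorentzian of positive half-width $\pi r$. The next theorem reconciles these facts. Let $\rho_X$ be the measure (4) for the input $q_X$.

**Theorem 3.** *Let $\mu$ be an SRB state of the FREs (2), with $\Delta>0$ and a smooth periodic stimulus. For $\mu$-almost every $X$, the following hold.*

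*(i) Suppose that $\Phi^tX'$ converges to $\Phi^tX$, and that the conditional densities start from the $\eta$-independent Lorentzian given by $X'$. Then for every continuous $\chi$ of compact support,*

$$\int\chi(\eta)\,\frac{x(\eta,t)}{\pi}\,d\eta-\int\chi\,d\rho_{\Phi^tX}\longrightarrow0\qquad(t\to\infty).$$

*(ii) The measure $\rho_X$ is purely atomic. At each atom $E_n$, Eq. (3) has a solution $\psi_n$ that vanishes at $t=0$ and decays at rate $\gamma(E_n)>0$ into the past. The firing rate is*

$$r=\sum_n g(E_n)\,a_n,\qquad a_n=\frac{\dot\psi_n(0)^2}{\int_{-\infty}^0\psi_n^2\,dt}.\tag{6}$$

*(iii) If $\eta$ has density $g$, the enslaved voltage $\tan[\Theta(\eta,X)/2]$ has a Lorentzian distribution with center $v$ and half-width $\pi r$.*

Part (i) identifies $\rho_X$ as the long-time firing rate resolved by current. It is the vertical section of the sorted raster plot. Part (ii) says that at almost every instant finitely many currents account for all but an arbitrarily small part of the firing. This gives a precise meaning to the clusters seen in Ref. [1]: they are localized eigenstates of (3). No asynchronous background remains. In a steady or periodic state, by contrast, $\rho_X$ has a positive density on the stability bands.

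Part (iii) completes the correspondence between the two levels of description. Draw currents $\eta_1,\eta_2,\dots$ independently from $g$. Almost surely, the macroscopic state determines all the enslaved phases $\Theta(\eta_j,X)$. By the law of large numbers, these phases in turn determine $r$ and $v$. At a given phase of the stimulus, the macroscopic state and the enslaved microscopic state therefore determine each other, up to null sets.

### D. Existence of SRB states

**Theorem 4.** *Fix $J>0$ and $-J^2/(4\pi^2)<\bar\eta<0$, and let $I(t)=I_0\sin\omega t$. For every $\omega>0$ outside a discrete set there is $\Delta_0>0$ with the following property. For all but countably many $\Delta\in(0,\Delta_0)$, the FREs (2) have an SRB state for a set of amplitudes $I_0$ of positive Lebesgue measure.*

The values $J=10.5$ and $\bar\eta=-2.5$ used for the chaotic state of Ref. [1] lie in this range. We do not claim that the theorem reaches the remaining parameter values of that simulation.

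### E. Proof of Theorem 1(a)

If $\mathcal Z$ has positive measure, all inputs generated on $K$ are reflectionless on $\mathcal Z$. The difficulty is that $\mathcal Z$ may be small, while inverse spectral theory needs information on the whole spectrum. We bridge this gap by continuing the Weyl function analytically along $W^u(P)$. The mechanism is related to the classical continuation of scattering solutions for exponential potentials past their "redundant" singularities [19].

If $P$ has no unstable direction, then $K=P$ and there is nothing to prove. Otherwise take a cross-section through a point of $P$. Parametrize the local unstable manifold in it by a closed ball $\mathcal B\subset\mathbb R^d$, with $P$ at the origin. In suitable coordinates the inverse return map $h:\mathcal B\to\mathcal B$ is $C^\infty$ and satisfies

$$|h(s)|\le\kappa|s|,\qquad\kappa<1.$$

Let $A(z,s)$ be the transfer matrix along the orbit segment from $h(s)$ to $s$. It is entire in $z$, smooth in $s$ and real for real $z$, and it has determinant one.

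The matrix $A_0(z)=A(z,0)$ is the monodromy matrix of the $\tau$-periodic input generated by $P$. Let $D(z)$ be its trace and $(a(z),b(z))$ its first row. The spectrum of that periodic problem is

$$S=\{\eta\in\mathbb R:|D(\eta)|\le2\}.$$

Let $\Gamma$ be the Riemann surface of the Floquet multipliers,

$$\zeta^2-D(z)\zeta+1=0.$$

It is connected, because the lowest zero of $D^2-4$ is simple. The vector $e=(b,\zeta-a)$ satisfies $A_0e=\zeta e$. A star will denote evaluation at $(z,1/\zeta)$ in place of $(z,\zeta)$.

Let $\Lambda_k$ be the set of products of $k$ eigenvalues of $h'(0)$, with repetitions allowed. Define $\mathcal E\subset\mathbb C$ as the set of $z$ for which

$$b=0,\quad\text{or}\quad D^2=4,\quad\text{or}\quad D^2=\ell+2+\ell^{-1}\ \text{ for some }\ell\in\bigcup_{k\ge1}\Lambda_k .$$

Since $0<|\ell|\le\kappa^k$ on $\Lambda_k$, only finitely many $\ell$ contribute in a bounded region. Hence $\mathcal E$ is closed and discrete. It does not depend on $s$.

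**Lemma 1.** *For each $s\in\mathcal B$ there is a meromorphic function $\varphi(s):\Gamma\to\mathbb C^2$, with poles only over $\mathcal E$, such that for $z\notin\mathcal E$*

$$A(z,s)\,\varphi(h(s))=\zeta\,\varphi(s),\qquad\varphi(s)=e+O(|s|).\tag{7}$$

*Its value at $(\bar z,\bar\zeta)$ is the complex conjugate of its value at $(z,\zeta)$.*

*Proof.* We seek a fixed point of the operator

$$(\mathcal Lf)(s)=\zeta^{-1}A(z,s)f(h(s)).$$

First we find a formal solution $\sum_kc_k(s)$, where $c_k$ is a homogeneous polynomial of degree $k$ and $c_0=e$. At degree $k\ge1$, the equation expresses $(1-\mathcal L_k)c_k$ linearly in terms of $c_0,\dots,c_{k-1}$, with coefficients holomorphic on $\Gamma$. Here

$$\mathcal L_kc=\zeta^{-1}A_0\;c\circ h'(0).$$

The eigenvalues of $\mathcal L_k$ are $\ell$ and $\ell\zeta^{-2}$, with $\ell\in\Lambda_k$. Thus $\det(1-\mathcal L_k)$ vanishes only where $\zeta^2=\ell$, and such points lie over $\mathcal E$. By Cramer's rule, each $c_k$ is meromorphic with poles only there.

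Next we correct a truncation of this series. On a relatively compact open subset of $\Gamma$, choose $n$ so large that

$$\kappa^{n+1}\sup\|\zeta^{-1}A(z,s)\|\le\tfrac12 .$$

Then $\mathcal L$ has norm at most $1/2$ for $\|f\|_n=\sup_{s\ne0}|f(s)|/|s|^{n+1}$. Put $p_n=c_0+\dots+c_n$. By Taylor's theorem, $\|\mathcal Lp_n-p_n\|_n<\infty$. Therefore

$$\varphi=p_n+\sum_{j\ge0}\mathcal L^j(\mathcal Lp_n-p_n)$$

converges and satisfies (7). After multiplication by $\prod_{k=1}^n\det(1-\mathcal L_k)$, every term is holomorphic and the convergence is locally uniform. So $\varphi$ is meromorphic.

The solutions obtained from $n$ and from $n'>n$ differ by a fixed point of $\mathcal L$ with finite $\|\cdot\|_n$, and hence coincide. The local definitions therefore fit together on $\Gamma$. Every step commutes with complex conjugation. ∎

This is where $C^\infty$ smoothness is used: reaching a larger part of $\Gamma$ may require a larger $n$.

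Taking determinants in (7) shows that $\det(\varphi(s),\varphi^*(s))$ is unchanged when $s$ is replaced by $h(s)$. Iterating and using $h^j(s)\to0$ gives

$$\det(\varphi(s),\varphi^*(s))=b\,(\zeta^{-1}-\zeta)\ne0\qquad(z\notin\mathcal E).\tag{8}$$

**Lemma 2.** *Let $s\in\mathcal B$ represent a point of $K$. If its input $q$ is reflectionless on some set of positive measure, then $q$ is reflectionless on $S$, and the spectrum of $H_q$ lies in $S\cup\mathcal E$.*

*Proof.* For $z\in\mathbb C_+$, let $\zeta(z)$ be the multiplier with $|\zeta|>1$. Its boundary values are real outside $S$ and have modulus one on $S$.

By (7), the solution with data $\varphi(s)$ at time $0$ has data $\zeta^{-j}\varphi(h^j(s))$ at the $j$th earlier crossing of the section. It decays exponentially into the past, and it is nonzero by (8). Let $m$ be minus the ratio of the second component of $\varphi(s)$ to the first. Then $m$ is meromorphic on $\Gamma$, and

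$$M_-(z)=m(z,\zeta(z)).$$

The conjugation symmetry has two consequences. First, $M_-(\eta+i0)$ is real almost everywhere outside $S$. By (F4), the given reflectionless set therefore lies in $S$, up to a null set. Second, since $\bar\zeta=1/\zeta$ on $S$,

$$\overline{M_-(\eta+i0)}=m(\eta,1/\zeta(\eta+i0))\quad\text{almost everywhere on }S.\tag{9}$$

It follows that $M_+(z)$ and $m(z,1/\zeta(z))$ have the same nontangential limits on a set of positive measure. By the Luzin–Privalov uniqueness theorem,

$$M_+(z)=m(z,1/\zeta(z))\quad\text{throughout }\mathbb C_+ .$$

Equation (9) now says that $q$ is reflectionless on all of $S$.

We may thus take $\psi_-$ and $\psi_+$ to be the solutions with data $\varphi(s)$ and $\varphi^*(s)$. For $t\le t'$, the Green function of $H_q$ is $\psi_-(t)\psi_+(t')$ divided by their Wronskian. By (8), it continues analytically across $\mathbb R\setminus(S\cup\mathcal E)$ and is real there. Stone's formula shows that this set contains no spectrum. ∎

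The last ingredient is a classical fact of inverse spectral theory [20,21]. We recall its proof.

**Lemma 3.** *A bounded continuous input that is reflectionless on $S$ and has spectrum $S$ is $\tau$-periodic.*

*Proof.* The diagonal Green function $G=1/(M_+-M_-)$ is a Herglotz function. It has argument $\pi/2$ almost everywhere on $S$, is positive below $S$, and is real and increasing in each gap. Let $\lambda_j$ be the point of the $j$th closed gap that separates its negative from its positive values.

The $\lambda_j$ fix the argument of $G$ almost everywhere. The Herglotz representation of $\ln G$, with the normalization $G(-k^2)\sim1/(2k)$, then determines $G$. It also shows that $1/G$ continues analytically across the interior of $S$, and has at most inverse square-root singularities at the edges. So the measure of $-1/G=M_-+(-M_+)$ consists of a density on $S$ and of atoms at those $\lambda_j$ that lie inside their gaps.

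The density is shared equally by $M_-$ and $-M_+$, because the input is reflectionless. Each atom belongs to only one of them, since otherwise $\lambda_j$ would be an eigenvalue of $H_q$. By (F1), the $\lambda_j$ and these choices of side determine $M_\pm$, and hence $q$. Finally, every such collection of data is realized by a $\tau$-periodic potential with spectrum $S$ [21]. ∎

*Completion of the proof.* Suppose that $\mathcal Z$ has positive measure. By (F3) and (F4), $q_X$ is reflectionless on $\mathcal Z$ for every $X\in K$.

Each orbit in $K\cap W^u(P)$ passes through $\mathcal B$. By Lemma 2, its input is reflectionless on $S$ and has spectrum in the closed set $S\cup\mathcal E$. The first property passes to limits by (F4), and the second by strong resolvent convergence. By (U), both hold for every $X\in K$.

Any spectrum outside $S$ then consists of isolated eigenvalues in the fixed countable set $\mathcal E$. By (F2), almost surely there are none. By (F4), the spectrum contains $S$. Lemma 3 shows that $q_X$ is $\tau$-periodic for almost every $X$, and by continuity for every $X\in K$. ∎

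## III. CONCLUSIONS

In an SRB state of the FREs, macroscopic chaos comes with microscopic order. Almost every neuron is enslaved by the collective variables, and the firing rate is carried entirely by clusters. The Lorentzian ansatz remains exact, but its conditional densities degenerate. The width of the total voltage distribution then comes only from the dependence of the enslaved voltage on the current.

Theorems 1 and 2 do not use the form of Eq. (2). They apply to any smooth finite-dimensional macroscopic model in which QIF neurons receive an additive common input, provided that (U) holds and that input is not periodic. This includes models with rational distributions of currents, synaptic kinetics or several populations, and neurons driven by an external chaotic source.

The results concern the infinite noise-free network. They give no contraction rate uniform in $\eta$, and they do not decide whether finite networks have the residual weak chaos suggested in Appendix C of Ref. [1]. We also leave open whether (U) can be replaced by positive entropy of the input.

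## Appendix A: Proof of Theorem 1(b)

Let $f$ be the stroboscopic map. By cutting off the vector field and $Q$ away from $K$, we may assume that $f$ is a diffeomorphism of a compact manifold.

### Condition (U)

By Katok's theorem [22], there is a hyperbolic periodic orbit $P$ such that, for $\mu_0$-almost every $X$, $W^u(X)$ meets $W^s(P)$ transversally and $W^s(X)$ meets $W^u(P)$ transversally. The conditional densities of an SRB measure are positive [23], so $W^u(X)\subset\operatorname{supp}\mu_0$ almost surely. The inclination lemma then gives $W^u(P)\subset\operatorname{supp}\mu_0$.

Choose such an $X$ whose forward orbit accumulates on all of $\operatorname{supp}\mu_0$. The orbit of a point of $W^s(X)\cap W^u(P)$ does the same. Passing to the flow proves (U).

### Isolation of the zeros

Suppose that $\gamma>0$ almost everywhere, but that distinct points $\eta_n\in\mathcal Z$ converge to $\eta_*\in\mathcal Z$. As in Ref. [13], we combine an invariance principle with analyticity in the energy. Write $T_z^j(X)$ for the transfer matrix over $j$ forcing periods.

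Hyperbolic SRB measures have local product structure, so Viana's results apply (Secs. 1–3 of [14]; see also Secs. 3.1 and 3.2 of [24]). Since $\gamma(\eta_*)=0$, they provide a compact set $R$ with $\mu_0(R)>0$ and a complex disk $\mathbb D$ centered at $\eta_*$, with the following properties.

1. For $X,Y\in R$, the set $W^u_{\rm loc}(X)\cap W^s_{\rm loc}(Y)$ is one point $[X,Y]\in R$, which depends continuously on $X$ and $Y$.
2. The holonomies $\Pi^{s}_{X,Y}(z)=\lim_{j\to+\infty}T_z^j(Y)^{-1}T_z^j(X)$ converge uniformly for $z\in\mathbb D$ and for $X,Y\in R$ on one local stable manifold. The same holds for the holonomies $\Pi^u$ on local unstable manifolds, with $j\to-\infty$.
3. If $\eta\in\mathbb D\cap\mathcal Z$, every invariant measure of the projective cocycle over $\mu_0$ has conditional measures $\nu_X^\eta$ on $\mathbb{RP}^1$ that are invariant under both holonomies everywhere on $R$.

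Invariant measures as in item 3 exist by compactness. Fix one for each $\eta_n\in\mathbb D$.

Choose $X\in R$ such that (F2) and (F3) hold, and such that the cocycle transports each $\nu^{\eta_n}$ along the orbit of $X$. By recurrence, we may also require that $X_k=f^{j_k}X\in R$ and $X_k\to X$ for some $j_k\to\infty$. Define

$$C_k=\Pi^s_{[X,X_k],X_k}\,\Pi^u_{X,[X,X_k]},\qquad N_k(z)=C_k(z)^{-1}\,T_z^{j_k}(X).$$

These matrices are holomorphic on $\mathbb D$, and $C_k\to\mathrm{Id}$. For each $n$, all the real matrices $N_k(\eta_n)$ preserve $\nu_X^{\eta_n}$.

*Nonreal currents.* Fix $z\in\mathbb D\cap\mathbb C_+$, and identify lines in $\mathbb C^2$ with voltages. The matrix $T_z^{j_k}(X)$ maps the lines $M_\pm(z;X)$ to the lines $M_\pm(z;X_k)$, which converge to $M_\pm(z;X)$. It contracts the line $M_+$ by a factor tending to zero. In a basis along $M_-$ and $M_+$, therefore,

$$N_k(z)=(\mathrm{Id}+o(1))\operatorname{diag}(\beta_k,\beta_k^{-1}),\qquad|\beta_k|\to\infty.\tag{A1}$$

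Thus $|\operatorname{tr}N_k(z)|\to\infty$, and the two eigenlines of $N_k(z)$ converge to $M_\pm(z;X)$.

*Real currents.* By (A1), some $N=N_{k_0}$ has $(\operatorname{tr}N)^2$ identically equal to neither $0$ nor $4$. Put $z=\eta_*+\sigma^2$, and choose $\sigma_n$ corresponding to $\eta_n$. On a small disk about $\sigma=0$, the eigenlines of $N$ are holomorphic maps $\xi_1(\sigma),\xi_2(\sigma)$ into $\mathbb{CP}^1$.

A subgroup of $SL_2(\mathbb R)$ that preserves a probability measure on $\mathbb{RP}^1$ preserves a set of one or two points of $\mathbb{CP}^1$. Indeed, either it is conjugate to a group of rotations, or the measure is carried by at most two points [25]. Apply this to the group generated by the $N_k(\eta_n)$. The points of the invariant set are fixed by $N(\eta_n)^2$, which differs from $\pm\mathrm{Id}$ for large $n$. They are therefore among $\xi_1(\sigma_n)$ and $\xi_2(\sigma_n)$.

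Along a subsequence, the invariant set is $\Xi(\sigma_n)$ for one fixed nonempty subset $\Xi\subset\{\xi_1,\xi_2\}$. By the identity theorem, every $N_k(z)$ preserves $\Xi(\sigma)$ throughout the disk.

*The contradiction.* Take $0<\arg\sigma<\pi/2$, so that $z\in\mathbb C_+$. For large $k$, a finite invariant set of $N_k(z)$ consists of its eigenlines. By (A1), $\Xi(\sigma)\subset\{M_+(z;X),M_-(z;X)\}$. Since $M_+\neq M_-$, an element $\xi\in\Xi$ coincides with one of these two functions on the whole sector.

That Weyl function thus continues meromorphically across an open interval on each side of $\eta_*$. It is real there, by (F3) and because $\gamma>0$ almost everywhere. Its half-line operator then has no essential spectrum in these intervals. But they contain points $\eta_n\in\mathcal Z$, which contradicts (F2). ∎

## Appendix B: Proof of Theorem 2

Write $\gamma=\gamma(\eta)>0$. By Oseledets' theorem, for almost every $X$ there are real solutions with

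$$\det(\mathbf u_1,\mathbf u_2)=1,\qquad\|\mathbf u_1(t)\|=e^{\gamma t+o(|t|)},\qquad\|\mathbf u_2(t)\|=e^{-\gamma t+o(|t|)}\tag{B1}$$

as $t\to\pm\infty$. We call $(\eta,X)$ *regular* if $\gamma(\eta)>0$ and (B1) holds. The regular pairs form a measurable, flow-invariant set. Define $\Theta(\eta,X)$ as the phase of $\mathbf u_1(0)$. It is measurable, and $\Theta(\eta,\Phi^tX)$ is the phase of $\mathbf u_1(t)$.

Let $\delta=q_{X'}-q_X=O(e^{-ct})$, where we may assume $0<c<\gamma$. Put $\epsilon=c/4$. By variation of constants, any solution $\mathbf u=(\psi,\dot\psi)$ of

$$\mathbf u(t)=\mathbf u_1(t)-\mathbf u_1(t)\int_t^\infty\delta\,\psi_2\psi\,dt'-\mathbf u_2(t)\int_{t_0}^t\delta\,\psi_1\psi\,dt'$$

solves (3) with the input $q_{X'}$. If $\|\mathbf u(t)\|\le e^{(\gamma+\epsilon)t}$ for $t\ge t_0$, both integral terms are $O(e^{(\gamma-\epsilon)t})$, uniformly in $t_0\ge0$. For large $t_0$ the equation is therefore a contraction in this weighted norm. Its solution satisfies

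$$\mathbf u_*=\mathbf u_1+O(e^{(\gamma-\epsilon)t}),$$

so its phase converges exponentially to $\Theta(\eta,\Phi^tX)$.

Any real solution with the input $q_{X'}$ can be written as

$$\mathbf u=\beta(t)\,\mathbf u_*+W\,\mathbf u_*^\perp/\|\mathbf u_*\|^2,$$

where the Wronskian $W$ is constant. Differentiating gives $\dot\beta=O(\|\mathbf u_*\|^{-2})$, so $\beta$ has a limit. This limit is a linear functional of the solution, equal to $1$ on $\mathbf u_*$. Its kernel is the exceptional phase. Every solution outside the kernel has norm $e^{\gamma t+o(t)}$.

The phases of two solutions satisfy

$$\left|\sin\frac{\theta-\tilde\theta}{2}\right|=\frac{|\det(\mathbf u,\tilde{\mathbf u})|}{\|\mathbf u\|\,\|\tilde{\mathbf u}\|},$$

and the numerator is constant. This proves (i) and (ii).

For (iii), write $y+ix=-\dot\psi/\psi$ for a complex solution $\psi$. Then $x|\psi|^2$ is a positive constant. The real and imaginary parts of $\psi$ are thus independent, so $\|\mathbf u\|=e^{\gamma t+o(t)}$. Finally,

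$$1-|\alpha|^2=\frac{4x}{(1+x)^2+y^2}$$

lies within a factor of two of $4x/(1+x^2+y^2)=4x|\psi|^2/\|\mathbf u\|^2$. ∎

## Appendix C: Proof of Theorem 3

*Part (i).* Let $U(z,t)$ solve (1) with current $z$, input $q_{X'}$ and the given initial value in $\mathbb C_+$. It is a Herglotz function of $z$, continuous up to the real axis. Its measure is therefore $x(\eta,t)\,d\eta/\pi$.

Any sequence of times tending to infinity has a subsequence along which $\Phi^tX$ converges to some $Y\in K$. By (F1), both $U(z,t)$ and $M_-(z;\Phi^tX)$ converge to $M_-(z;Y)$ along it. Pointwise convergence of Herglotz functions implies vague convergence of their measures. This proves (i).

*Part (ii).* We adapt Kotani's spectral averaging argument [26], averaging over the observation time instead of the boundary condition. The function $M(t)=M_-(z;\Phi^tX)$ solves (1), so

$$\frac{d}{dt}\ln(M+i)=M-i+\frac{z+q_X-1}{M+i}.$$

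Here $|M+i|\ge1$ and $0<\arg(M+i)<\pi$. Taking imaginary parts and integrating gives

$$\int_0^1\operatorname{Im}M_-(z;\Phi^tX)\,dt\le\pi+2+|z|+\sup_K|Q|.$$

This bound is uniform as $z$ approaches the real axis. By (4), the measure $\int_0^1\rho_{\Phi^tX}\,dt$ is absolutely continuous.

Let $\mathcal N_X$ be the set of $\eta$ for which $(\eta,X)$ is not regular. By the Corollary and Fubini's theorem, it is Lebesgue null for almost every $X$. It is also constant along orbits. Hence

$$\int_0^1\rho_{\Phi^tX}(\mathcal N_{\Phi^tX})\,dt=0 .$$

Integrating over the invariant measure $\mu$ shows that $\rho_X(\mathcal N_X)=0$ almost surely.

At a regular current, every nonzero solution either grows or decays exponentially as $t\to-\infty$. By (F1), for $\rho_X$-almost every current the solution with $\psi(0)=0$ is polynomially bounded, so it decays. Thus $\rho_X$ is carried by eigenvalues of the half-line operator, of which there are countably many. The mass of an eigenvalue is its norming constant $a_n$ [16]. Finally, (4) and (5) give $r=\int g\,d\rho_X$, which is (6).

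*Part (iii).* At a regular current, put $V=\tan[\Theta(\eta,X)/2]$. Then $\eta$ is an eigenvalue on $t<0$ with the boundary condition $\dot\psi(0)+V\psi(0)=0$. The corresponding Herglotz function $1/(V-M_-)$ has an atom at $\eta$, so $M_-(\eta+i0)=V$. If $V=\infty$, the same argument applies to $M_-$ itself.

The function $(1+iM_-)/(1-iM_-)$ is bounded and holomorphic on $\mathbb C_+$, and we have just shown that its boundary values are $e^{i\Theta}$ almost everywhere. Since $g$ is the Poisson kernel at $z_0$, Eq. (5) gives

$$\int g(\eta)\,e^{ik\Theta(\eta,X)}d\eta=\left(\frac{1+iU}{1-iU}\right)^k,\qquad k\ge1,$$

with $U=v+i\pi r$. These are the circular moments of the Lorentzian with center $v$ and half-width $\pi r$. ∎

## Appendix D: Proof of Theorem 4

We use the following theorem on homoclinic bifurcations [27,28]. Suppose that a $C^\infty$ one-parameter family of surface diffeomorphisms unfolds, with nonzero speed, a quadratic homoclinic tangency of a saddle. Suppose that the multipliers satisfy $0<\lambda_s<1<\lambda_u$ and $\lambda_s\lambda_u<1$, and that $\ln\lambda_s/\ln\lambda_u$ is irrational. Then, for a positive-measure set of nearby parameters, there is a Hénon-like attractor carrying an ergodic hyperbolic SRB measure.

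For $\Delta=I_0=0$, Eq. (2) reads $\dot r=r^2\partial_v\mathcal H$, $\dot v=-r^2\partial_r\mathcal H$, where

$$\mathcal H=\frac{v^2+\bar\eta+\pi^2r^2}{r}-J\ln r .$$

Under our assumptions, $\pi^2r^2-Jr-\bar\eta$ has two positive roots. The function $\mathcal H(r,0)$ has a nondegenerate maximum at the smaller root and a minimum at the larger one, and it tends to $+\infty$ with $r$. The smaller root is therefore a saddle with a homoclinic loop $(r_h(t),v_h(t))$ in $r>0$. We choose the origin of time so that $r_h$ is even and $v_h$ is odd.

Now put $I_0=\Delta a$ and treat $\Delta$ as small. Along solutions,

$$\dot{\mathcal H}=\Delta\left[\frac{2v}{r}\,a\sin\omega t+\frac1\pi\,\partial_r\mathcal H\right].$$

On the loop, $\partial_r\mathcal H=-\dot v_h/r_h^2$. After an integration by parts, the Melnikov function [29] is

$$\mathcal M(t_0,a)=aF(\omega)\cos\omega t_0-c_0,\tag{D1}$$

where

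$$F(\omega)=\int_{-\infty}^\infty\frac{2v_h}{r_h}\sin\omega t\,dt,\qquad c_0=\frac4\pi\int_{-\infty}^\infty\frac{v_h^2}{r_h^2}\,dt>0 .$$

The function $F$ is the sine transform of a nonzero, odd, exponentially decaying function. It is analytic and not identically zero, so its zeros are discrete. Fix $\omega$ with $F(\omega)\ne0$.

At $a=c_0/|F|$, and at a time $t_0$ with $F\cos\omega t_0=|F|$, we have

$$\mathcal M=\partial_{t_0}\mathcal M=0,\qquad\partial_{t_0}^2\mathcal M\ne0,\qquad\partial_a\mathcal M\ne0 .$$

The splitting of the invariant manifolds, measured by $\mathcal H$, is $\Delta[\mathcal M+O(\Delta)]$ and is analytic in $(t_0,a,\Delta)$. The implicit function theorem gives an analytic curve $a=a_*(\Delta)$ of quadratic tangencies, each unfolded with nonzero speed by $I_0$.

The divergence of (2) is $4v$. Integrating the first equation of (2) over the saddle periodic orbit gives

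$$\ln(\lambda_s\lambda_u)=\oint4v\,dt=-\frac{2\Delta}{\pi}\oint\frac{dt}{r}<0 .$$

Along the tangency curve, $\ln\lambda_s/\ln\lambda_u$ is analytic in $\Delta$. It equals $-1$ at $\Delta=0$ and is less than $-1$ for $\Delta>0$. It is therefore nonconstant, and irrational for all but countably many small $\Delta$. The quoted theorem applies to each of these values. ∎

### An exceptional current

Take instead $\Delta=0$ and a small $I_0\neq0$. The constant term in (D1) is then absent, so the invariant manifolds cross transversally and there is a horseshoe in $r>0$. Any ergodic measure with full support on it satisfies (U). Its inputs do not share a period, since otherwise $r$ and $v=\dot r/(2r)$ would share it. By Theorem 1(a), $\gamma>0$ almost everywhere.

However, $v+i\pi r$ now solves (1) with the real current $\bar\eta$, and it stays in a compact subset of $\mathbb C_+$. By Theorem 2(iii), $\gamma(\bar\eta)=0$. Thus "almost every" cannot be replaced by "every" in Theorem 1(a).
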